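# On the Overcharge of Ascending Auctions for Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual auction of de Vries, Schummer and Vohra (2007) lets the auctioneer choose which minimally undersupplied set of bidders faces the next price increase. Under submodularity this choice does not affect payoffs. We ask how much it can cost the bidders otherwise, and how well it can be made. With $n$ sincere bidders and monotone integer valuations, the worst-case ratio of revenue to the least revenue in the core is $\Theta(n)$ under arbitrary choices. It is $\Theta(\sqrt n)$ for the subgradient (proxy) auction with vanishing increments. We give a choice rule, using only reported demand and sufficiently small increments, whose ratio is at most $2\ln n+3$.

This is asymptotically optimal within a factor of two. With at least $n^3$ objects, consider any deterministic, efficient ascending auction that posts non-negative prices and charges the final ones. It collects at least $(1-o(1))\ln n$ times the Vickrey–Clarke–Groves revenue at some profile where the Vickrey–Clarke–Groves outcome is in the core.

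**Keywords:** ascending auctions, combinatorial auctions, Vickrey auctions, core, primal-dual algorithm, subgradient algorithm

## 1 Introduction

An ascending auction learns about bidders by raising their prices, and it cannot take an increase back. With one object this does no harm, since the price stops where the runner-up leaves. With complementary objects, the auctioneer may make two bidders compete and discover later that a third bidder's payment would have sufficed to exclude the loser. The winner of the early contest then pays for information that was not needed.

De Vries, Schummer and Vohra (2007), hereafter DSV, identify a case in which this never happens. Their primal-dual (PD) auction repeatedly raises prices for a *minimally undersupplied* set of bidders. There may be many such sets, but if coalition values are submodular then every sequence of choices leads to Vickrey–Clarke–Groves (VCG) payments. For general valuations the auction is still efficient, but payments depend on the choices. We ask how large the resulting overcharge can be, and how small the auctioneer can keep it.

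### Measuring the Overcharge

A PD auction ends in the core, so it collects at least the smallest core revenue, which we denote by $R^*$. This is the benchmark of the literature on core-selecting auctions, where attaining it minimizes the bidders' total incentive to misreport (Day and Raghavan, 2007; Day and Milgrom, 2008). It equals the VCG revenue when *agents are substitutes*, a condition weaker than submodularity (Bikhchandani and Ostroy, 2002). We measure an auction by the worst-case ratio of its revenue to $R^*$. Throughout, valuations are monotone and integral, and bidders report demand sincerely.

It is known that this ratio cannot be one. DSV remark that a PD auction can miss the VCG outcome even when agents are substitutes. The closest earlier work is a working paper of Lamy. He shows that no standard ascending auction always reaches a bidder-optimal competitive equilibrium, even where the VCG payoffs are equilibrium payoffs. One response has been to separate payments from final prices by means of discounts (Mishra and Parkes, 2007; Lamy, 2012; Lahaie and Lubin, 2025). We keep the requirement that bidders pay the prices they see, and determine what it costs them.

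To our knowledge, the size of this cost has not been studied. The worst-case analyses of ascending auctions by Blumrosen and Nisan (2010) and Bousquet et al. (2015) concern efficiency. Goel et al. (2015) use the benchmark $R^*$ in the opposite direction, seeking truthful sealed-bid auctions that earn at least a fraction of it.

### Three Rates of Growth

Table 1 summarizes our results for $n$ bidders and an unrestricted number of objects.

| Auction | Ratio at least | Ratio at most |
|---|---|---|
| PD auction, arbitrary choices | $n-2$ | $n$ |
| Subgradient auction, vanishing increments | $\sqrt n/2-1$ | $5\sqrt n$ |
| Best deterministic, efficient ascending auction | $\ln n-O(\ln\ln n)$ | $2\ln n+3$ |

*Table 1: Worst-case revenue divided by $R^*$, when prices are non-negative and bidders pay the final prices.*

The last row is the main result. Its upper bound comes from an auction that first makes those price increases which remove the most duality gap per unit of added revenue. With small enough increments this is a PD auction, so it still gives VCG payments under submodularity. The lower bound allows arbitrary personalized bundle prices, and it uses only profiles at which agents are substitutes. Thus VCG revenue cannot be approximated within any constant factor even when the VCG outcome is in the core.

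Section 2 sets out the model. Section 3 studies PD auctions and constructs the choice rule. Section 4 proves the lower bound. Section 5 treats subgradient auctions, of the kind introduced by Parkes (1999) and Ausubel and Milgrom (2002).

## 2 The Core and the Duality Gap

There is a set $N$ of $n\ge2$ bidders and a set $G$ of $m$ objects. Bidder $j$ has quasi-linear preferences and a non-decreasing valuation $v_j:2^G\to\mathbb N_0$ with $v_j(\emptyset)=0$. An *assignment* $\mu$ gives the bidders disjoint bundles $\mu_j$. For $M\subseteq N$ let $V(M)=\max_\mu\sum_{j\in M}v_j(\mu_j)$. An assignment is *efficient* if it attains $V(N)$. We write $x(M)=\sum_{j\in M}x_j$ and $a^+=\max\{a,0\}$, and $\mathbf 1_K$ for the indicator vector of $K$.

A vector $\pi\ge0$ of bidder payoffs is in the *core* if
$$V(M)-\pi(M)\le V(N)-\pi(N)\qquad\forall M\subseteq N.$$
The right side is the seller's revenue. Let $R^*$ be its minimum over the core, and fix a rational minimizer $\pi^*$. Taking $M=N\setminus j$ shows that a core payoff $\pi_j$ is at most the *VCG payoff* $V(N)-V(N\setminus j)$. *Agents are substitutes* if the vector of VCG payoffs is itself in the core. In that case $R^*$ is the VCG revenue.

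The auctions of Sections 3 and 5 use prices of the profit-target form familiar from Ausubel and Milgrom (2002). A *state* is a vector $\pi$ with $0\le\pi_j\le v_j(G)$ for all $j$. It defines the prices
$$p_j(S)=(v_j(S)-\pi_j)^+.$$
Bidder $j$ then has surplus $\pi_j$ and demand correspondence $D_j=\{S:v_j(S)\ge\pi_j\}$. An assignment *serves* $j$ if $\mu_j\in D_j$. In particular, a bidder with $\pi_j=0$ is always served. The *initial state*, $\pi_j=v_j(G)$ for all $j$, has zero prices.

The seller's maximal revenue and the *duality gap* are
$$R(\pi)=\max_\mu\sum_j(v_j(\mu_j)-\pi_j)^+=\max_{M\subseteq N}\,[V(M)-\pi(M)],\tag{1}$$
$$g(\pi)=R(\pi)+\pi(N)-V(N)=\max_\mu\sum_j\max\{v_j(\mu_j),\pi_j\}-V(N).\tag{2}$$
The same assignments attain the maxima in (1) and (2). We call them *revenue maximizing*.

**Lemma 1**

(a) *$R$ and $g$ are convex and non-negative, $R$ is non-increasing, and $g$ is non-decreasing.*

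(b) *A state is in the core if and only if $g=0$ there, and if and only if some revenue-maximizing assignment serves every bidder. Such an assignment is efficient.*

(c) *$R(\pi\wedge\sigma)\le R(\pi)+R(\sigma)$, where $\wedge$ is the coordinatewise minimum.*

(d) *$R(\pi^*)=R^*$, and $v_j(G)-R^*\le\pi^*_j\le v_j(\mu^*_j)$ for every $j$ and every efficient $\mu^*$.*

**Proof** Part (a) and the first equivalence in (b) can be read from (1) and (2). If a revenue-maximizing $\mu$ serves everyone, then $0\le g(\pi)=\sum_jv_j(\mu_j)-V(N)\le0$. Conversely, if $g(\pi)=0$ and $\mu^*$ is efficient, then
$$V(N)=\sum_jv_j(\mu^*_j)\le\sum_j\max\{v_j(\mu^*_j),\pi_j\}\le V(N),$$
so $\mu^*$ is revenue maximizing and serves everyone. This also gives the last inequality in (d). The rest of (d) follows from $g(\pi^*)=0$ and from taking $M=\{j\}$ in (1). For (c), each price at $\pi\wedge\sigma$ is at most the sum of the corresponding prices at $\pi$ and $\sigma$. ∎

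An *increment* is a number $\varepsilon$ whose reciprocal is a positive integer. A state is *on the grid* if its coordinates are multiples of $\varepsilon$. At such a state, lowering a positive $\pi_j$ by $\varepsilon$ adds $\varepsilon$ to the price of each bundle in $D_j$ and changes no other price.

## 3 Primal-Dual Auctions

**Definition 1** A set of bidders is **undersupplied** if no revenue-maximizing assignment serves all of its members. An **adjustment** replaces $\pi$ by $\pi-\varepsilon\mathbf 1_K$ for a minimally undersupplied set $K$. A **PD auction** starts at the initial state and makes adjustments until $g=0$. It then implements, at current prices, a revenue-maximizing assignment that serves everyone.

This is the auction of DSV, with money measured in units of $\varepsilon$. They require assignments to allocate only demanded bundles. That makes no difference, because other bundles have price zero and can be withheld. Members of a minimally undersupplied set have $\pi_j>0$, so an adjustment leads to a state.

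The next lemma restates their analysis of one round.

**Lemma 2** *Let $\pi'$ result from an adjustment on $K$ at a state $\pi$ on the grid. Then $g(\pi')=g(\pi)-\varepsilon$ and $R(\pi')=R(\pi)+(|K|-1)\varepsilon$. For each $j\in K$, some assignment $\mu$ that is revenue maximizing at $\pi'$ has $v_j(\mu_j)\le\pi'_j$.*

**Proof** For each $\mu$, the sum in (2) falls by $\varepsilon$ times the number of members of $K$ whom $\mu$ does not serve at $\pi$. For a revenue-maximizing $\mu$ this number is at least one, and every other assignment starts at least $\varepsilon$ below the maximum. By minimality, some revenue-maximizing $\mu$ serves $K\setminus j$. Its sum falls by exactly $\varepsilon$, so it remains revenue maximizing. It does not serve $j$ at $\pi$, so $v_j(\mu_j)\le\pi_j-\varepsilon$. The change in $R$ follows from (2). ∎

Adjustments can be steered toward a target.

**Lemma 3** *Let $\sigma\le\pi$ be states on the grid. Starting at $\pi$, make adjustments on subsets of the current set $A=\{j:\pi_j>\sigma_j\}$ for as long as $A$ is undersupplied. The process ends at a state $\pi'\ge\sigma$ with $g(\pi')=g(\sigma)$.*

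**Proof** The state decreases and stays above $\sigma$, so the process ends. At $\pi'$, some revenue-maximizing $\mu$ serves every $j$ with $\pi'_j>\sigma_j$. Its sum in (2) is therefore the same at $\sigma$ as at $\pi'$. Hence $g(\sigma)\ge g(\pi')$, and monotonicity gives equality. ∎

### 3.1 The Range of Outcomes

**Theorem 1**

(i) *A PD auction charges each bidder at most $R^*$. Its revenue is therefore at most $\min\{n,m\}R^*$.*

(ii) *For every $n\ge4$ there is a profile with $R^*=1$, at which agents are substitutes, and at which some PD auction collects $n-2$, whatever the increment.*

(iii) *At every profile, some increment and some sequence of choices yield revenue $R^*$.*

**Proof** (i) Let $\mu^*$ be the final assignment. Fix a bidder $j$ whose prices are raised at some point, and let $\pi$ be the state just after his last increase. Lemma 2 gives a revenue-maximizing $\mu$ that collects nothing from $j$. Since $\mu$ earns at least as much as $\mu^*$ at $\pi$, bidder $j$'s final payment satisfies
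$$
\begin{aligned}
(v_j(\mu^*_j)-\pi_j)^+&\le\sum_{l\ne j}\big[(v_l(\mu_l)-\pi_l)^+-(v_l(\mu^*_l)-\pi_l)^+\big]\\
&\le\sum_l(v_l(\mu_l)-v_l(\mu^*_l))^+\le\sum_l(v_l(\mu_l)-\pi^*_l)^+\le R^*.
\end{aligned}
$$
The last two steps use Lemma 1(d).

(ii) There are $k=n-3$ identical units and one other object $e$. Each of $k$ *unit bidders* wants any one unit, which he values at 2. Bidder $z$ values $e$ at 2. Bidder $y$ values $e$ together with a unit at 1, and bidder $y'$ values $e$ at 1. Additional objects add no value.

Here $V(N)=2k+2$. The VCG payoffs are 2 for each unit bidder, 1 for $z$, and 0 for $y$ and $y'$. At this state every bundle with a positive price contains $e$ and costs 1. Thus $R=1$ and $g=0$, so agents are substitutes and $R^*=1$.

Let $K$ consist of $y$ and the unit bidders. Suppose their prices have been raised to a common level $s<1$ and all other prices are zero. The maximal revenue is $ks$. It is attained by serving any $k$ members of $K$, and all $k+1$ cannot be served. Hence $K$ may be chosen repeatedly until $s=1$. The auction ends in the core, so each unit bidder wins and pays at least 1, and $z$ also pays at least 1. By (i), the total is exactly $k+1$.

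(iii) Choose $\varepsilon$ so that $\pi^*$ is on the grid, and apply Lemma 3 from the initial state with $\sigma=\pi^*$. The auction ends at a core point $\pi'\ge\pi^*$, whose revenue must be $R^*$. ∎

The choices in (iii) require knowledge of $\pi^*$. We now make them using only what the bidders have reported.

### 3.2 The Graded Auction

By Lemma 2, every adjustment removes the same amount of gap, while its effect on revenue depends on $|K|$. An expensive adjustment may open the way to cheap ones, so we evaluate several at once. The auctioneer fixes a *rate* $\kappa$, the revenue she is willing to add per unit of gap removed. She raises the rate only when no price increase is worthwhile at the current one.

For a state $\pi$, let $B(\pi)$ be the box of states $\sigma$ satisfying $(\lceil\pi_j\rceil-1)^+\le\sigma_j\le\pi_j$ for all $j$.

**Definition 2** The **graded auction** starts at the initial state and goes through the rates
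$$\tfrac1{n-1},\ \tfrac1{n-2},\ \dots,\ \tfrac12,\ 1,\ 2,\ \dots,\ n.$$
(For $n=2$ these are 1 and 2.) At rate $\kappa$ it proceeds as follows.

1. Ask for the demand correspondences at the current state $\pi$.
2. If $\pi$ minimizes $R+\kappa g$ on $B(\pi)$, pass to the next rate.
3. Otherwise move to a rational minimizer and return to Step 1.

After the last rate it implements, at current prices, a revenue-maximizing assignment that serves everyone.

The auctioneer observes neither $\pi$ nor $g$, but she can carry out these steps. Write $\sigma=\pi-x$. Since $p_j(G)=v_j(G)-\pi_j$, the box is described by
$$0\le x_j\le\lfloor p_j(G)\rfloor+1-p_j(G)\ \text{ if }\emptyset\notin D_j,\qquad x_j=0\ \text{ if }\emptyset\in D_j.$$
A bundle outside $D_j$ has integer value below $\pi_j$, so its price is zero throughout the box. The price of a bundle in $D_j$ rises by $x_j$. Up to a constant, the minimization is therefore the linear program
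$$
\begin{aligned}
\min\quad&(1+\kappa)r-\kappa\,x(N)\\
\text{s.t.}\quad&r\ge\sum_{j:\,\mu_j\in D_j}\big(p_j(\mu_j)+x_j\big)\qquad\forall\mu,
\end{aligned}
$$
with the above bounds on $x$. Its data are current prices and reported demands. Finding a violated constraint is an ordinary winner-determination problem.

Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

**Theorem 2** *At every profile, the graded auction has the following properties.*

(i) *It ends in the core, with an efficient assignment, after at most $\sum_jv_j(G)+2n$ price changes.*

(ii) *Its revenue is at most $(1+H_{n-2}+H_{n-1})R^*\le(2\ln n+3)R^*$.*

(iii) *For a suitable increment, each of its price changes is a sequence of adjustments in the sense of Definition 1.*

**Proof** (i) Consider a move from $\pi$ to $\sigma$. Either $\sum_j\lceil\sigma_j\rceil<\sum_j\lceil\pi_j\rceil$, or $B(\sigma)\subseteq B(\pi)$. In the second case $\sigma$ is a minimizer on $B(\sigma)$, and the rate changes. There are $2n-2$ rates, which gives the bound on the number of moves.

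Suppose the final state $\pi$ had $g(\pi)>0$. By Lemma 1(b) there would be a minimally undersupplied set $K$. Since $\pi$ is rational, it is on the grid for some $\varepsilon$, and then $\pi-\varepsilon\mathbf 1_K\in B(\pi)$. By Lemma 2, this move changes $R+ng$ by $(|K|-1-n)\varepsilon<0$, a contradiction. So $g(\pi)=0$, and Lemma 1(b) applies.

(ii) Denote the rates by $\kappa_1<\dots<\kappa_T$. Let $g_0$ be the initial gap, and $g_t$ the gap when rate $\kappa_t$ is left. Then $g_T=0$. By Lemma 1(d),
$$g_0=\sum_jv_j(G)-V(N)\le nR^*+\pi^*(N)-V(N)=(n-1)R^*.\tag{3}$$

Let $\pi$ be the state at which $\kappa_t$ is left, and let $\sigma=\pi\wedge\pi^*$. The box $B(\pi)$ contains an initial piece of the segment from $\pi$ to $\sigma$. Since $\pi$ minimizes the convex function $R+\kappa_tg$ on that box,
$$R(\pi)+\kappa_tg_t\le R(\sigma)+\kappa_tg(\sigma).$$
Lemma 1 gives $g(\sigma)\le g(\pi^*)=0$ and $R(\sigma)\le R(\pi)+R^*$. Hence
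$$\kappa_tg_t\le R^*.\tag{4}$$

Every move at rate $\kappa_t$ lowers $R+\kappa_tg$, so the revenue added at this rate is at most $\kappa_t(g_{t-1}-g_t)$. Revenue starts at zero. By (3) and (4), it ends at no more than
$$
\sum_{t=1}^T\kappa_t(g_{t-1}-g_t)=\kappa_1g_0+\sum_{t<T}(\kappa_{t+1}-\kappa_t)g_t
\le R^*\Big[1+\sum_{t<T}\Big(\frac{\kappa_{t+1}}{\kappa_t}-1\Big)\Big].
$$
In the last sum, the steps from $1/(n-1)$ to 1 contribute $H_{n-2}$, and those from 1 to $n$ contribute $H_{n-1}$.

(iii) Choose $\varepsilon$ so that all the states visited are on the grid. For a move from $\pi$ to $\sigma$, Lemma 3 gives adjustments leading to a state $\pi'$ with $\sigma\le\pi'\le\pi$ and $g(\pi')=g(\sigma)$. By (2),
$$R(\pi')=R(\sigma)-[\pi'(N)-\sigma(N)].$$
Since $\pi'\in B(\pi)$ and $\sigma$ is a minimizer there, $\pi'=\sigma$. ∎

The adjustments in (iii) require only the reported demands and the target increases $x$. If valuations have a known upper bound, there are finitely many profiles and one increment serves for all of them. In this sense the graded auction is a choice rule for the PD auction. Theorem 4 of DSV states that every PD auction ends in VCG payments when $V$ is submodular on the subsets of $N$. The graded auction inherits this property.

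### 3.3 An Example

Return to the profile in Theorem 1(ii). Initially $R=0$ and $g=2$. At any state, evaluating (2) at an efficient assignment gives $g\ge\pi_y+\pi_{y'}$. Also $R\ge1-\pi_y$ and $R\ge1-\pi_{y'}$. Hence $g\ge2-2R$, and prices do not move at any rate $\kappa\le1/2$.

At $\kappa=1$ we have $R+g\ge\max\{R,2-R\}\ge1$, and $R+g=1$ only if $R=1$ and $g=0$. The VCG state lies in the box and attains this value. So the auction raises the prices of $y$, $y'$ and $z$ together, never raises those of the unit bidders, and collects 1 rather than $n-2$.

## 4 Necessity of a Logarithmic Overcharge

We now allow arbitrary non-negative personalized bundle prices, and we do not require the outcome to be in the core.

**Definition 3** An **ascending auction** specifies, for each profile $v$, an assignment $\mu^v$ and a path of prices $P^v_{j,S}(\tau)$, $\tau\in[0,1]$, satisfying three conditions.

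1. Each price is non-negative, non-decreasing and right-continuous in $\tau$.
2. Bidder $j$ demands $\mu^v_j$ at the prices $P^v(1)$, and pays its price.
3. For every $\tau$, if $v$ and $v'$ give the same demand correspondences at $P^v(\tau')$ for all $\tau'<\tau$, then $P^{v'}=P^v$ on $[0,\tau]$.

This follows Definition 8 of DSV, with two additions. We require non-negativity and right-continuity. Also, where they compare only complete paths, we state explicitly that prices cannot depend on later reports. The definition covers continuous clocks as well as deterministic auctions held in finitely many rounds.

**Theorem 3** *Let $n\ge4$ and $m\ge n^3$. Consider any ascending auction, which need only be defined on the profiles at which agents are substitutes.*

(i) *If it is efficient at all these profiles, then at one of them it collects at least $\ln n-2\ln\ln n-O(1)$ times the VCG revenue.*

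(ii) *If its assignment has value at least $\alpha V(N)$ at all these profiles, then at one of them it collects at least $(\alpha\lfloor\log_2n\rfloor-1)/2$ times the VCG revenue.*

*In both cases the VCG revenue at that profile is positive.*

The idea can be seen with four bidders. Each begins by demanding a package worth 2, and no two of these packages are compatible. The auctioneer must drive somebody's surplus down to 1. Once she does, the other three turn out to have fallback packages worth 1. Any two of these fit alongside the first bidder's package, but a fallback conflicts with the original packages of the other two. Competition among the three now supplies all the revenue that the core requires. The first bidder's VCG payment is zero, but his price has already reached 1.

This much gives an exact impossibility like Lamy's. To obtain Theorem 3 we repeat the situation many times without increasing the VCG revenue. The adversary adapts to the auctioneer's irrevocable decisions, as in lower bounds for online covering (Alon et al., 2009).

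### 4.1 A Family of Profiles

Fix positive integers $k_1<\dots<k_L$ with $\sum_ik_i<n$. Let $Q$ be a common multiple of them and put $b_i=Q/k_i$, so that $b_1>\dots>b_L$.

For each $i\le L$ there are $k_i$ *units of type $i$*. There is also a *token* $e(i,j,l)$ for each $i\le L$ and each ordered pair $(j,l)$ of distinct bidders. This makes at most $n^3$ objects. Any further objects are worthless.

A *chain* of length $s\le L$ is a sequence $N=C_1\supset\dots\supset C_s$ in which $W_i=C_i\setminus C_{i+1}$ has $k_i$ members for each $i<s$. Thus $|C_s|>k_s+\dots+k_L$. For $i\le s$ and $j\in C_i$, an *$i$-package* of $j$ consists of

- any one unit of type $i$,
- the tokens $e(i,j,l)$ for all $l\ne j$, and
- the tokens $e(h,l,j)$ for all $h<i$ and all $l\in C_{h+1}\setminus j$.

These packages depend only on $C_1,\dots,C_i$. In the *profile of the chain*, $v_j(S)$ is the largest $b_i$ such that $S$ contains an $i$-package of $j$, and is zero if there is none. Say that $j$ is *at stage $i$* in an assignment $\mu$ if $v_j(\mu_j)=b_i$. The construction has three properties.

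**(A)** At most $k_i$ bidders are at stage $i$, since each needs a unit of type $i$.

**(B)** If a bidder $l\in C_{h+1}$ is at stage $h$, then no bidder $j$ is at a later stage, since both would need $e(h,l,j)$.

**(C)** It is feasible to give an $i$-package to every member of $W_i$, for all $i<s$, and $s$-packages to any $k_s$ members of $C_s$. Indeed, $j$ needs $e(h,l,j)$ only if $h<s$ and $l\in C_{h+1}$. In that case $l$ does not receive an $h$-package.

**Lemma 4** *At the profile of a chain of length $s$, agents are substitutes, $V(N)=sQ$, and the VCG revenue is $Q$. The VCG payoff is $b_i$ for members of $W_i$ and zero for members of $C_s$. In any assignment, at most $k_s$ members of $C_s$ obtain positive value, and their values sum to at most $Q$.*

**Proof** Let $\pi$ be the stated payoff vector, so that $\pi(N)=(s-1)Q$. Fix an assignment $\mu$, and consider the bidders with $v_j(\mu_j)>\pi_j$. Any of them who is at a stage $h<s$ is not in $W_h$, and so belongs to $C_{h+1}$. By (B), these bidders are all at a single stage $h\le s$. By (A), there are at most $k_h\le k_s$ of them, and their values sum to at most $k_hb_h=Q$. This proves the last claim and shows that $R(\pi)\le Q$.

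It follows that $V(N)\le R(\pi)+\pi(N)\le sQ$, while (C) gives $V(N)\ge sQ$. Hence $g(\pi)=0$, and $\pi$ is in the core with revenue $Q$. In particular, $\pi_j\le V(N)-V(N\setminus j)$. Since $|C_s|>k_s$, property (C) also gives $V(N\setminus j)\ge sQ-\pi_j$ for every $j$. So $\pi$ is the vector of VCG payoffs. ∎

### 4.2 Forcing the Price Increases

Bidder $j$'s surplus at time $\tau$ is $\max_S[v_j(S)-P_{j,S}(\tau)]$. It is non-increasing and right-continuous in $\tau$.

**Lemma 5** *For every ascending auction there is a chain of length $L$ at whose profile, for each $i<L$, every member of $W_i$ ends with surplus at most $b_{i+1}$.*

**Proof** By induction on $s$, we construct a chain of length $s$ and times $0=\tau_0\le\dots\le\tau_{s-1}$. Along the price path for its profile, the following will hold.

(a) For $i<s$, each member of $W_i$ has surplus at most $b_{i+1}$ at time $\tau_i$.

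(b) Each member of $C_s$ has surplus greater than $b_s$ at all times before $\tau_{s-1}$.

Both statements are vacuous for $s=1$. Suppose they hold for some $s<L$, and run the auction on that profile. By Lemma 4, at most $k_s$ members of $C_s$ finally obtain positive value. The others, of whom there are more than $k_{s+1}>k_s$, end with surplus at most zero.

For $j\in C_s$, let $\theta_j$ be the first time at which his surplus is at most $b_{s+1}$, with $\theta_j=\infty$ if this never happens. Right-continuity makes this well defined. Let $W_s$ consist of $k_s$ members of $C_s$ with the smallest values of $\theta_j$, and let $\tau_s$ be the largest of their values. Then $\tau_s\le1$, and $\tau_s\ge\tau_{s-1}$ by (b).

Extend the chain by $C_{s+1}=C_s\setminus W_s$. The only change in the profile is that members of $C_{s+1}$ now assign value $b_{s+1}$ to some bundles they previously valued at zero. Before $\tau_s$, these bidders have surplus greater than $b_{s+1}$ on the old path. Since prices are non-negative, the change affects neither their demands nor their surpluses at those times.

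By condition 3 of Definition 3, the new path agrees with the old one on $[0,\tau_s]$. This gives (b) for $s+1$. It also gives (a), because the valuations of $W_1,\dots,W_s$ have not changed. ∎

**Proof of Theorem 3** Take the profile supplied by Lemma 5, and let $\mu$ be the final assignment. The VCG revenue is $Q$. All payments are non-negative, and a bidder $j\in W_i$ pays at least $v_j(\mu_j)-b_{i+1}$.

(i) Efficiency implies $v_j(\mu_j)\ge V(N)-V(N\setminus j)=b_i$ for $j\in W_i$. Revenue is therefore at least
$$\sum_{i<L}k_i(b_i-b_{i+1})=Q\sum_{i<L}\Big(1-\frac{k_i}{k_{i+1}}\Big).$$

Let $d=\lceil\ln n\rceil\ge2$. Choose $k_1=d$ and $k_{i+1}=\lceil(1+1/d)k_i\rceil$, and let $L$ be the largest index with $k_1+\dots+k_L<n$. Each ratio $\rho_i=k_{i+1}/k_i$ lies between $1+1/d$ and $1+2/d$. Hence
$$n\le k_1+\dots+k_{L+1}\le(d+1)k_{L+1}\le2(d+1)k_L.$$
Moreover, $1-1/\rho_i\ge(\ln\rho_i)/\rho_i\ge(1-2/d)\ln\rho_i$, and $\ln(k_L/k_1)\le d$. Thus
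$$\sum_{i<L}\Big(1-\frac1{\rho_i}\Big)\ge\ln\frac{k_L}{k_1}-2\ge\ln n-\ln\big(2d(d+1)\big)-2,$$
which is $\ln n-2\ln\ln n-O(1)$.

(ii) Choose $k_i=2^{i-1}$ and $L=\lfloor\log_2n\rfloor$. A member of $W_i$ who obtains positive value obtains at least $b_i=2b_{i+1}$, and so pays at least half of his value. The assignment has value at least $\alpha LQ$. By Lemma 4, at most $Q$ of this goes to $C_L$. Revenue is therefore at least $(\alpha L-1)Q/2$. ∎

## 5 Subgradient Auctions

DSV interpret the auctions of Parkes (1999) and Ausubel and Milgrom (2002) as subgradient algorithms. We study the following version of these auctions.

**Definition 4** A **subgradient auction** starts at the initial state. In each round it selects a revenue-maximizing assignment whose set of served bidders is inclusion-maximal among such assignments. If everyone is served, it implements that assignment at current prices. Otherwise it lowers $\pi_j$ by $\varepsilon$ for every unserved $j$.

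The state decreases on a finite grid, so the auction ends. By Lemma 1(b), it ends in the core. The upper bound below adapts the usual squared-distance analysis of subgradient methods.

**Theorem 4**

(i) *Let $w=\min\{n,m\}$. A subgradient auction collects at most $5\sqrt w\,R^*+w\varepsilon$.*

(ii) *For $k\ge1$ and $n\ge k^2+k+1$, there is a profile with $k^2+1$ objects and $R^*=1$ at which every subgradient auction collects at least $k/2$, whatever the increment.*

**Proof** (i) Let $\mu^*$ be the final assignment and put $a_j=v_j(\mu^*_j)$. Let $q_j=(a_j-\pi_j)^+$ be the current price of $j$'s final bundle, and let $q^*_j=a_j-\pi^*_j$. By Lemma 1(d), $q^*\ge0$, and clearly $q^*(N)=R^*$.

Consider a round with selected assignment $\mu$ and unserved set $U$. From (2),
$$g(\pi)=\sum_{j\notin U}v_j(\mu_j)+\pi(U)-V(N),\qquad 0=g(\pi^*)\ge\sum_{j\notin U}v_j(\mu_j)+\pi^*(U)-V(N).$$
Subtracting, and then evaluating (2) at $\mu^*$, gives
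$$\pi(U)-\pi^*(U)\ge g(\pi)\ge\sum_j(\pi_j-a_j)^+.$$
Since $q^*_j-q_j=\pi_j-\pi^*_j-(\pi_j-a_j)^+$, we obtain $q(U)\le q^*(U)$.

In this round $\sum_jq_j(q_j-\varepsilon)$ increases by $2\varepsilon q(U)$, while $2\sum_jq^*_j(v_j(G)-\pi_j)$ increases by $2\varepsilon q^*(U)$. Both start at zero, so the first never exceeds the second. At the end $\pi_j=a_j-q_j$, and Lemma 1(d) gives $v_j(G)-\pi_j\le R^*+q_j-q^*_j$. Writing $\bar R=q(N)$ for the final revenue, we have
$$\sum_jq_j^2-\varepsilon\bar R\le2(R^*)^2+2\sum_jq^*_j(q_j-q^*_j).$$
Hence $\sum_j(q_j-q^*_j)^2\le2(R^*)^2+\varepsilon\bar R$. Only bidders with non-empty final bundles contribute to this sum, and there are at most $w$ of them. By the Cauchy–Schwarz inequality,
$$\bar R-R^*\le\sqrt{2w}\,R^*+\sqrt{w\varepsilon\bar R}\le\sqrt{2w}\,R^*+\tfrac12(w\varepsilon+\bar R).$$
Thus $\bar R\le2(1+\sqrt{2w})R^*+w\varepsilon\le5\sqrt w\,R^*+w\varepsilon$.

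(ii) There is an object $e$, and there are $k$ blocks $G_1,\dots,G_k$ of $k$ objects each. Each block object is wanted by its own *local* bidder, who values it at 3. Bidder $z$ values $e$ at 3. For each $i$, bidder $y_i$ values $G_i\cup\{e\}$ at 1. Additional objects add no value, and any other bidders value nothing.

Efficiency gives the local bidders and $z$ their objects. Charging 1 to $z$ and nothing to the others is a core outcome, and Lemma 1(d) applied to $y_1$ gives $R^*\ge1$. So $R^*=1$.

If the price of a local bidder or of $z$ exceeds 1, every revenue-maximizing assignment gives him his object. His price therefore never exceeds 2, and he is served only when he gets that object.

Consider a round in which $z$ is unserved. Some $y_i$ must hold all of $G_i\cup\{e\}$, since otherwise moving $e$ to $z$ would enlarge the served set without reducing revenue. So the $k$ local bidders of block $i$ are also unserved. If $z$ finally pays $s$, the local bidders therefore pay at least $ks$ in total.

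On the other hand, the core constraint for $y_i$ and the local bidders outside block $i$ requires block $i$ to pay at least $1-s$. Revenue is thus at least $k\max\{s,1-s\}\ge k/2$. ∎

Taking $k=\lfloor\sqrt n\rfloor-1$ gives the entry in Table 1.

## 6 Conclusion

The choice of undersupplied set, which is immaterial under submodularity, can otherwise change revenue by a factor of order $n$. An auctioneer who knew the valuations could choose so as to reach the least core revenue. One who sees only demand can come within a factor $2\ln n+3$ of it. When objects are plentiful, no deterministic, efficient ascending auction in the sense of Definition 3 improves on this by more than a factor of two asymptotically.

We have not determined the leading constant, which lies between one and two. Our lower bound selects the profile in response to the auctioneer's rule, so it does not cover randomized auctions. Nor does it settle the case of few objects and many bidders. Finally, all our bounds concern sincere bidding, and their equilibrium counterparts remain open.

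## References

Alon, Noga, Baruch Awerbuch, Yossi Azar, Niv Buchbinder, and Joseph Naor (2009). The online set cover problem. *SIAM Journal on Computing*, **39**(2):361–370.

Ausubel, Lawrence M. and Paul R. Milgrom (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, **1**(1):1–42.

Bikhchandani, Sushil and Joseph M. Ostroy (2002). The package assignment model. *Journal of Economic Theory*, **107**(2):377–406.

Blumrosen, Liad and Noam Nisan (2010). Informational limitations of ascending combinatorial auctions. *Journal of Economic Theory*, **145**:1203–1223.

Bousquet, Nicolas, Yang Cai, Christoph Hunkenschröder, and Adrian Vetta (2015). On the economic efficiency of the combinatorial clock auction. arXiv:1507.06495.

Day, Robert and Paul Milgrom (2008). Core-selecting package auctions. *International Journal of Game Theory*, **36**:393–407.

Day, Robert and S. Raghavan (2007). Fair payments for efficient allocations in public sector combinatorial auctions. *Management Science*, **53**(9):1389–1406.

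de Vries, Sven, James Schummer, and Rakesh V. Vohra (2007). On ascending Vickrey auctions for heterogeneous objects. *Journal of Economic Theory*, **132**:95–118. Numbered results refer to the manuscript of August 23, 2005.

Goel, Gagan, Mohammad Reza Khani, and Renato Paes Leme (2015). Core-competitive auctions. arXiv:1505.07911.

Lahaie, Sébastien and Benjamin Lubin (2025). Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Lamy, Laurent (working paper). Ascending auctions: some impossibility results and their resolutions with final price discounts. Paris School of Economics.

Lamy, Laurent (2012). On minimal ascending auctions with payment discounts. *Games and Economic Behavior*, **75**:990–999.

Mishra, Debasis and David C. Parkes (2007). Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory*, **132**:335–366.

Parkes, David C. (1999). *i*Bundle: An efficient ascending price bundle auction. In *Proceedings of the ACM Conference on Electronic Commerce (EC-99)*, pages 148–157.
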